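# Regularization by the two-dimensional minimum residual technique: an instability and two remedies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beik, Benzi and Najafi-Kalyani observed in experiments that their two-step two-dimensional minimum residual (TSTMR) method regularizes an ill-posed equation $Af=g$ when it is applied to the augmented system and stopped by the discrepancy principle. We ask whether this always holds. Let the shift satisfy $\gamma\le10^{-3}$, and let $A$ be compact with singular values that eventually satisfy $\sigma_{i+1}\ge\sigma_i^{3/2}>0$. In exact arithmetic the answer is then negative. For the zero initial guess, the worst-case error over a source set of order $\nu<50$ is unbounded as the noise level tends to zero. For certain arbitrarily small nonzero initial guesses, the error is unbounded even for one fixed $g$. We also prove two remedies, valid for every bounded $A$ when the discrepancy is tested after each half-step. If $\gamma<4$ and nearly collinear second directions are discarded, the method regularizes, with optimal order for $\nu\le1/2$. If it is started at $[g^\delta-Af_0;f_0]$, the unmodified method regularizes, with optimal order for all $\gamma>0$ and $\nu>0$.

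## 1. Introduction

Let $A$ be a bounded operator between real Hilbert spaces, and let $g$ belong to its range. We wish to solve $Af=g$ from data $g^\delta$ with $\|g^\delta-g\|\le\delta$. In [2, Section 4.3], the TSTMR method is applied to
$$Kz=[g^\delta;0],\qquad K=\begin{bmatrix}I&A\\-A^*&0\end{bmatrix},\qquad z=[e;f],$$
with the splitting matrices
$$\tilde M=I,\qquad \hat M=\begin{bmatrix}I&A\\-A^*&\gamma I\end{bmatrix},\qquad\gamma=10^{-3}.$$
The reconstructions reported there compare favorably with those of CGLS, but no regularization theorem is given.

We first fix notation, allowing any $\gamma>0$. Number the half-steps by $j=0,1,\dots$. Put $M_j=\tilde M$ for even $j$, $M_j=\hat M$ for odd $j$, and $B_j=KM_j^{-1}$. With $r_j=[g^\delta;0]-Kz_j$, the method reads
$$z_{j+1}=z_j+M_j^{-1}(a_jr_j+b_jr_{j-2}),\qquad r_{j+1}=r_j-B_j(a_jr_j+b_jr_{j-2}).$$
Here $b_0=b_1=0$, and the other coefficients minimize $\|r_{j+1}\|$. A *breakdown* is a linear dependence between $B_jr_j$ and $B_jr_{j-2}$. In its absence,
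$$r_{j+1}\perp B_jr_j,\qquad r_{j+3}\perp B_jr_j,\qquad \langle r_{j+1},r_j\rangle=\|r_{j+1}\|^2. \tag{1}$$

Write $r=[p;q]$, so that $q=A^*e$, and let $\rho=g^\delta-Af=p+e$ be the discrepancy. Direct computation gives
$$B_jr=\begin{cases}[\,p+Aq;\,-A^*p\,],& j\text{ even},\\ [\,p;\,A^*(\gamma I+AA^*)^{-1}(Aq-\gamma p)\,],& j\text{ odd},\end{cases}\tag{2}$$
and
$$f_{j+1}-f_j=a_j\Delta_j+b_j\Delta_{j-2},\qquad \Delta_j=\begin{cases}A^*(\rho_j-p_j),&j\text{ even},\\A^*(\gamma I+AA^*)^{-1}\rho_j,&j\text{ odd}.\end{cases}\tag{3}$$

Fix $\tau>1$. The discrepancy principle stops at the first index $j_*$ with $\|\rho_{j_*}\|\le\tau\delta$. Let $f^\dagger$ be the solution closest to $f_0$. The method *regularizes* if, for each $g$,
$$\sup_{\|g^\delta-g\|\le\delta}\|f_{j_*}-f^\dagger\|\to0\qquad(\delta\to0).$$
On the source set $f^\dagger-f_0=(A^*A)^\nu h$, $\|h\|\le1$, the optimal order of the error is $\delta^{2\nu/(2\nu+1)}$; see [5].

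Conjugate gradient type methods attain this order for every $\nu$ [7, 8], although their iterates can depend discontinuously on the data [4]. Steepest descent is treated in [10], and GMRES, under additional assumptions, in [3]. These results do not cover TSTMR. It alternates between two noncommuting operators, and the norm it minimizes is not the discrepancy. Searching along earlier residuals also occurs in the operator coefficient methods of Grcar [6].

In this paper we show that regularization by TSTMR depends on the conditioning of its $2\times2$ Gram matrices. An exact breakdown is shown in [2] to be lucky. We find that the iteration can approach a breakdown exponentially fast, and that it then amplifies the noise without the discrepancy principle detecting it. This is related to the zigzagging of steepest descent studied by Akaike [1].

Section 2 proves the instability. Section 3 analyzes the two remedies, and Section 4 lists what remains open. All statements concern exact arithmetic.

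## 2. Instability of the TSTMR method

Throughout this section $\gamma\le10^{-3}$. In Subsections 2.1 and 2.2, the positive constants $c,C$ and the constants implied by $O(\cdot)$ depend only on $\gamma$.

### 2.1 Problem reformulation

Let $(\sigma,u,v)$ and $(\varsigma,u',v')$ be distinct singular triplets of $A$. Put
$$t=\sigma^2\le\gamma^2,\qquad\varepsilon=\varsigma^2,\qquad\kappa=1/(\gamma+t),$$
so that $1-\gamma\le\gamma\kappa\le1$. Take $g^\delta=g_1u+\eta u'$ and $z_0=[e_0u;0]$. Every residual then has the form $[pu+\pi u';\,\sigma ev+\varsigma\varphi v']$, where $p,e,\pi,\varphi$ now denote scalars. In these coordinates
$$\|r\|^2=p^2+te^2+\pi^2+\varepsilon\varphi^2,$$
and the two operators in (2) map $(p,e,\pi,\varphi)$ to
$$(p+te,\,-p,\,\pi+\varepsilon\varphi,\,-\pi)\quad\text{and}\quad\Big(p,\ \kappa(te-\gamma p),\ \pi,\ \frac{\varepsilon\varphi-\gamma\pi}{\gamma+\varepsilon}\Big).\tag{4}$$
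At $\varepsilon=0$ the coordinate $\varphi$ influences nothing else. We call the resulting three-dimensional iteration *the model*.

To a residual with $s:=te\ne0$ we attach the point $P=(x,y)=(p,\pi)/s$. In the model, $\langle r',B_jr\rangle=ss'F_j(P',P)$, where
$$F_j(P',P)=\begin{cases}P'\cdot P+x'-x,&j\text{ even},\\P'\cdot P+\kappa(1-\gamma x),&j\text{ odd}.\end{cases}$$
Define maps $\Phi_j$ on strips $S_j$ as follows:
$$\begin{aligned}
j\text{ even}:\quad&\Phi_j(x,y)=\big(\gamma\kappa-\kappa+\lambda,\ \lambda y\big),&&\lambda=-\kappa/x,&&S_j=\{0\le x+\kappa\le3\},\\
j\text{ odd}:\quad&\Phi_j(x,y)=\big(1+\lambda x,\ \lambda y\big),&&\lambda=1/(\kappa-(1+\gamma\kappa)x),&&S_j=\{-1\le x\le2\}.
\end{aligned}$$
Substitution verifies the identity on which this section rests:
$$F_{j+1}(\Phi_jP,Z)=\lambda\,F_j(Z,P)\qquad\text{for all }Z\in\mathbb R^2.\tag{5}$$

Let $S_j^\circ$ consist of the points of $S_j$ at distance at least $1/2$ from its boundary. Each $\Phi_j$ is injective and maps $S_j$ into $S_j^\circ$. For even $j$ we have $1\le\lambda\le1+4\gamma$, and the first component has derivative $\kappa/x^2\in(0,2\gamma)$. For odd $j$, both $\lambda$ and the derivative $\kappa\lambda^2$ of the first component lie in $[0.995\gamma,1.011\gamma]$. Since $\gamma^{-1/400}>1.017$, the iterates have the form $\Phi_j^i(x,y)=(X_i(x),Y_i(x)y)$, where $|X_i'|\le1$, $|(\log Y_i)'|\le1$, and
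$$1\le Y_i\le\gamma^{-i/400}\quad(j\text{ even}),\qquad \gamma^{i+i/400}\le X_i',\,Y_i\le\gamma^{i-i/400}\quad(j\text{ odd}).\tag{6}$$

**Proposition 2.1.** *Suppose that in the model the points $P_j$, $1\le j\le4$, exist and belong to $S_j^\circ$. Suppose also that $P_3\notin\{P_1,\Phi_1P_1\}$ and $P_4\notin\{P_2,\Phi_2P_2\}$. Then no breakdown occurs at any $j\ge3$, and for all $j\ge1$,*
$$P_{j+4}=\Phi_jP_j,\qquad \frac{1-2t\kappa}{1+t|P_{j+1}|^2}\le\frac{e_{j+1}}{e_j}\le\frac{1-t\kappa/2}{1+t|P_{j+1}|^2}.\tag{7}$$

*Proof.* If $P_j\in S_j$, $P_{j+1}\in S_{j+1}$ and $F_j(P_{j+1},P_j)=0$, then $-2\kappa\le P_{j+1}\cdot P_j\le-\kappa/2$. Projecting $r_j$ orthogonally onto the line with point $P_{j+1}$ gives
$$\frac{e_{j+1}}{e_j}=\frac{1+t\,P_{j+1}\cdot P_j}{1+t|P_{j+1}|^2}>0.\tag{8}$$
This yields the inequalities in (7).

Now let $P_j,\dots,P_{j+3}$ exist, with $P_{j+1}\ne P_{j+3}$. In dimension three, $r_{j+4}$ is the projection of $r_{j+3}$ onto the line orthogonal to $B_{j+1}r_{j+1}$ and $B_{j+1}r_{j+3}$. By (1), $F_j(Z,P_j)=0$ for $Z=P_{j+1},P_{j+3}$. Hence, by (5), that line has the point $\Phi_jP_j$. The projection is nonzero by (8). Injectivity of the maps keeps $P_i\ne P_{i+2}$ for all $i\ge1$, which completes the induction. ∎

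The odd-numbered points thus coalesce at the rate $\gamma^{j/4}$. The next proposition shows what this does to the noise.

### 2.2 Perturbation of the model

Bars denote quantities of the model.

**Proposition 2.2.** *Let the model satisfy the assumptions of Proposition 2.1, with $0<\bar e_1\le1$, $\|r_0\|\le2$ and $0<\eta\le1$. For an even $J$, put $\omega=\gamma^{J/4}$ and $T=\omega^{-1/400}$. Assume that $|\bar P_j|\le T$ for $1\le j\le J$, and that each of the following numbers is at least $1/T$:*

- *$\eta$, $t\bar e_J$ and $|\bar y_J|$;*
- *$|\bar P_j-\bar P_{j-2}|$ for $j=3$, for $j=5$, and for even $j$ with $4\le j\le J$;*
- *the smallest singular values of the model's least squares matrices at $j=0,1,2,3$.*

*If $T\ge T_0(\gamma)$ and $\omega^{0.9}\le\varsigma\le\omega^{0.6}$, then TSTMR reaches $z_J$ without breakdown. For both $n=J-2$ and $n=J$,*
$$\bar e_n/2\le\|\rho_n\|\le2(\bar e_n+\eta),\qquad\|\rho_n\|<\|\rho_j\|\quad(1\le j<n).$$
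*For at least one of these two indices, $|\langle f_n,v'\rangle|\ge T^{30}$.*

*Proof.* Note that $t\ge1/T$, $J\le C\log T$ and $\varepsilon\le\omega T^{-80}$. Put $D_j=|P_j-P_{j-2}|$. By (6), for $i\le J/4$ the map $\Phi_j^i$ is $CT^2$-Lipschitz on $S_j\cap\{|y|\le3T\}$. For odd $j$, it shrinks distances in this set by a factor no smaller than $c\omega T^{-2}$. Consequently,
$$\bar D_j\ge c\,\omega T^{-3}\quad(3\le j<J,\ j\text{ odd}),\qquad|\bar y_{J-1}|+|\bar y_{J-3}|\le C\omega T^2.\tag{9}$$

Regard $\varepsilon$ as a parameter in $[0,\omega T^{-80}]$. Consider, for $1\le j\le J$, the bounds
$$|\varphi_j|\le4,\qquad|e_j/\bar e_j-1|\le\tfrac12,\qquad|P_j-\bar P_j|\le\begin{cases}T^{-5},&j\text{ even},\\\omega T^{-5},&j\text{ odd}.\end{cases}\tag{10}$$
They hold at $\varepsilon=0$, where $\pi_j+\varphi_j=\eta$. They imply that $P_j\in S_j$, $|P_j|\le2T$ and $s_j\ge1/(2T)$. They also imply that $D_j\ge1/(2T)$ for even $j\ge4$, and that $D_j\ge\omega T^{-4}$ for odd $j\ge3$.

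Steps 1–4 show that (10) implies the same bounds with strict inequality. Wherever (10) holds, the least squares problems are uniformly of full rank (by Step 1 for $j\le3$), so the run depends continuously on $\varepsilon$. Hence (10) holds on the whole interval.

*Step 1: the first four half-steps.* Suppose the coordinates $(p,\sigma e,\pi)$ computed so far differ from those of the model by at most $d\ge\varepsilon$. The normal equations then differ by $O(d)$. In the model, their matrix has an inverse of norm at most $T^2$, and their solution is $O(T)$. The next residual therefore differs by $O(T^3d)$. After four half-steps the difference is $O(\varepsilon T^{12})$. Thus $|P_j-\bar P_j|\le C\varepsilon T^{14}$ for $1\le j\le4$, and $|a_j|+|b_j|\le CT$ for $j\le3$.

*Step 2: the points.* By (4) and (10), every orthogonality relation in (1) among the points $P_1,\dots,P_J$ gives $|F|\le C\varepsilon T^2$. In view of (5), the affine functions
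$$G=F_{j+1}(\Phi_jP_j,\cdot)\qquad\text{and}\qquad F_{j+1}(P_{j+4},\cdot)$$
are both $O(\varepsilon T^2)$ at $P_{j+1}$ and at $P_{j+3}$. Their difference is $Z\mapsto V\cdot(Z-Z_0)$, where $V=P_{j+4}-\Phi_jP_j$. Here $Z_0=(0,0)$ for even $j$ and $Z_0=(-1,0)$ for odd $j$.

We have $G(Z_0)\ge1$ and $|\nabla G|\le CT$. At the point nearest to $Z_0$ on the line through $P_{j+1}$ and $P_{j+3}$, we have $|G|\le C\varepsilon T^3/D_{j+3}\le1/2$. This line is therefore at distance at least $c/T$ from $Z_0$, and so
$$|\det(P_{j+1}-Z_0,\,P_{j+3}-Z_0)|\ge cD_{j+3}/T.$$
Cramer's rule gives $|V|\le C\varepsilon T^4/D_{j+3}$.

The points of one parity thus follow $\Phi_j$ up to errors that do not involve the accumulated errors of the other parity. Summing these errors with the Lipschitz bound, and using Step 1, we obtain
$$|P_j-\bar P_j|\le\begin{cases}\varepsilon T^{17}/\omega\le T^{-63},&j\text{ even},\\\varepsilon T^{17}\le\omega T^{-63},&j\text{ odd}.\end{cases}\tag{11}$$

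*Step 3: the amplitudes.* The last relation in (1) gives (8), with an additional term $O(\varepsilon T^2)$ in the numerator. In the model that numerator exceeds $1/2$. By (11) and Step 1, $|e_j/\bar e_j-1|\le T^{-60}$.

*Step 4: the coefficients.* Let $R_j=(p_j,\pi_j,s_j)=s_j(P_j,1)$ and $W=a_jR_j+b_jR_{j-2}$, where $3\le j<J$. In the coordinates $(p,\pi,s)$, both model operators have inverses of norm at most $C/t$. Hence
$$|W|\le CT\big(1+\varepsilon(|a_j|+|b_j|)\big).$$
Moreover, $W_3=a_js_j+b_js_{j-2}$ and $(W_1,W_2)-W_3P_j=b_js_{j-2}(P_{j-2}-P_j)$. It follows that $|a_j|+|b_j|\le CT^2|W|/D_j$. Absorbing the term that contains $\varepsilon$, we find
$$|W|\le CT,\qquad|a_j|+|b_j|\le\begin{cases}CT^4,&j\text{ even},\\CT^7/\omega,&j\text{ odd}.\end{cases}\tag{12}$$
By (4), the component $\rho_j'=\pi_j+\varphi_j$ of the discrepancy changes by $O(\varepsilon(|a_j|+|b_j|))$ in each half-step. Therefore
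$$|\rho'_j-\eta|\le T^{-70}.\tag{13}$$
Since $|\pi_j|\le2$, this gives $|\varphi_j|<4$. The continuity argument is now complete.

*Step 5: the discrepancies.* We have $\|\rho_j\|^2=e_j^2(1+tx_j)^2+\rho_j'^2$, which gives the two-sided bound. Let $n$ be even and $1\le j<n$. Then $\bar x_n\le\bar x_j+3$, and (7) gives
$$\bar e_n(1+t\bar x_n)\le(1-t)\,\bar e_j(1+t\bar x_j).$$
In the model, the squared discrepancies at $j$ and $n$ thus differ by at least $cT^{-3}$. By (11), (13) and Step 3, each is perturbed by $O(T^{-60})$.

*Step 6: the error.* Take $j=J-1$. By (4),
$$a_j\pi_j+b_j\pi_{j-2}=\pi_j-\pi_J.$$
Here $|\pi_J|\ge cT^{-2}$, while $|\pi_j|+|\pi_{j-2}|\le C\omega T^2$ by (9) and (11). Hence $|a_j|+|b_j|\ge cT^{-4}/\omega$.

By (7) and Step 3, the ratio $\chi=s_j/s_{j-2}$ lies in $(0,1-t]$. By (12), $\chi a_j+b_j=O(T^2)$. Therefore $|a_j|\ge cT^{-4}/\omega$, and
$$|a_j+b_j|\ge(1-\chi)|a_j|-CT^2\ge cT^{-5}/\omega.$$
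Now (3), (12) and (13) yield
$$|\langle f_J-f_{J-1},v'\rangle|=\frac{\varsigma\,|a_j\rho_j'+b_j\rho_{j-2}'|}{\gamma+\varepsilon}\ge\frac{c\,\varsigma}{\omega T^{6}}\ge cT^{34}.$$
The preceding half-step contributes only $O(\varsigma T^4)$. So $|\langle f_J-f_{J-2},v'\rangle|\ge cT^{34}$, and the last claim follows. ∎

### 2.3 Failure of regularization

Let $A$ be compact, with singular triplets $(\sigma_i,u_i,v_i)$ in nonincreasing order, and assume that
$$\sigma_{i+1}\ge\sigma_i^{3/2}>0\qquad\text{for all large }i.\tag{14}$$
This includes polynomial and exponential decay. It ensures that $[\omega^{0.9},\omega^{0.6}]$ contains a singular value for every small $\omega$.

In both theorems below no breakdown occurs and $j_*$ is even. They therefore also hold when the discrepancy is tested only after full iterations.

**Theorem 2.3.** *Assume (14), and let $\gamma\le10^{-3}$, $\tau>1$ and $0<\theta<1/4$. For every sufficiently large $i$, there are $\delta$ and $g^\delta$ with*
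$$\|g^\delta-Av_i\|\le\delta\le4\theta\|Av_i\|$$
*such that TSTMR with $z_0=0$ stops with $\|f_{j_*}-v_i\|\ge\sigma_i^{-100}$.*

*Proof.* By homogeneity we may work with $g=u=u_i$ and $g^\delta=u+\eta u'$. Take $\eta=\theta^3/(10\tau)$. Constants may now depend on $\theta$ and $\tau$, and $t=\sigma_i^2$ is small.

We omit the bars on the model. The first half-step gives $e_1=(1+t/(1+\eta^2))^{-1}$. The second multiplies $(p,\pi)$ by a scalar. Together with (1), this determines
$$P_1=\frac{(1,\eta)}{1+\eta^2},\qquad P_2=\Big(\frac{\gamma\kappa}{1+\eta^2}-\kappa\Big)(1,\eta),\qquad P_3=\Big(0,\frac1\eta\Big),\qquad P_4=(\gamma\kappa-\kappa,\,-\kappa\eta).$$
Proposition 2.1 applies. The four least squares matrices have smallest singular values at least $ct^2$.

Since $x_2<x_4<x_6$, the sequence $x_2,x_4,x_6,\dots$ is increasing. Also $y_6=y_4$, $y_8/y_6\ge1+\gamma$ and $y_{10}/y_8\ge1+\gamma$. For even $j\ge4$,
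$$\frac{y_{j+4}}{y_{j+2}}=\frac{y_j}{y_{j-2}}\cdot\frac{|x_{j-2}|}{|x_j|}.$$
Thus $y_j/y_{j-2}\ge1+\gamma$ for all even $j\ge8$. All the distances in Proposition 2.2, as well as $|y_j|$ for even $j$, are therefore at least $c$.

Let $J-2$ be the first even index $n\ge2$ with $e_n\le\theta$. We have $|P_j|\le C(1+4\gamma)^{j/4}$, so (7) gives $1-e_{j+1}/e_j\le Ct(1+4\gamma)^{j/2}$. Summing over $j$ shows that $\exp(2\gamma J)\ge c/t$. Since $\log(1/\gamma)/(3200\gamma)>2.15$, it follows that $T\ge t^{-2.1}$ for small $t$.

By (7), $1+t|P_j|^2\le1/\theta$ for even $j\le J-4$. Hence $1+t|P_j|^2\le2/\theta$ for even $j\le J$. The odd points are bounded, so (7) gives $e_J\ge\theta^3/5$.

All assumptions of Proposition 2.2 now hold. Choose $\varsigma$ in the required range, take the index $n$ that the proposition supplies, and set $\delta=\|\rho_n\|/\tau$. Then $\eta\le\delta$ and $\tau\delta\le4\theta<\|\rho_0\|$, so $j_*=n$. The exact solution is orthogonal to $v'$. After scaling by $\sigma_i$, the error is at least $\sigma_iT^{30}\ge\sigma_i^{-100}$. ∎

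**Remark 2.4.** Scale the example so that $f^\dagger=(A^*A)^\nu v_i$. Then $\delta\le\sigma_i^{2\nu+1}$, while the error is at least $\sigma_i^{2\nu-100}$. Thus the method is not of optimal order for any $\nu>0$. For $\nu<50$, its worst-case error is unbounded as $\delta\to0$.

In Theorem 2.3 the exact data vary with $\delta$. For suitable nonzero initial guesses they can be kept fixed.

**Theorem 2.5.** *Assume (14), and let $\gamma\le10^{-3}$ and $\tau>1$. There are an initial guess $z_0$ of arbitrarily small norm, a vector $g$ in the range of $A$, and data with $\|g^{\delta_k}-g\|\le\delta_k\to0$, such that $\|f_{j_*}-f^\dagger\|\to\infty$.*

*Proof.* Fix a triplet with $t\le\gamma^4$. Let $x_*$ be the fixed point of the first component of $\Phi_0$ in its strip, and put $\lambda_*=-\kappa/x_*\in[1+\gamma,1+4\gamma]$. Take
$$z_0=[u;0],\qquad g=(1+tx_*)u,\qquad g^\delta=g+t\ell\xi^2u+t\xi u'.$$
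The number $\ell$ is fixed below, and $\xi\to0$. A common scaling makes $z_0$ arbitrarily small. Constants may now depend on $t$ and $\ell$.

In the model, $P_0=(x_*+\ell\xi^2,\xi)$. The first two half-steps are smooth near $(x_*,0)$ and commute with $y\mapsto-y$. On $y=0$, relation (1) shows that they map $x$ first to $x/(1+x)$ and then to $\gamma\kappa-\kappa-\kappa/x$. With $x_o=x_*/(1+x_*)$, we get
$$P_1=\big(x_o+O(\xi^2),\ c_1\xi+O(\xi^3)\big),$$
$$P_2=\Big(x_*+\Big(\frac{\kappa\ell}{x_*^2}+c_0\Big)\xi^2+O(\xi^4),\ c_2\xi+O(\xi^3)\Big),$$
where $c_0,c_1,c_2$ do not depend on $\ell$. At $\xi=0$ we have $a_0=x_*^2/((1+x_*)^2+tx_*^2)$. Since the second half-step preserves $\pi/p$,
$$c_2=\frac{1+2x_*+tx_*^2}{1+x_*+tx_*^2}\in[2,\,2.01].$$

Solving $F_0(P_3,P_0)=F_0(P_3,P_2)=0$ gives $P_3=(x_o+O(\xi^2),\,c_3\xi+O(\xi^3))$, where
$$c_3=\frac{(\kappa/x_*^2-1)\ell+c_0}{(1+x_*)(c_2-1)}.$$
As $\kappa/x_*^2\ne1$, we can choose $\ell$ so that $P_3$ is at distance at least $c\xi$ from both $P_1$ and $\Phi_1P_1$. The proof of Proposition 2.1 then gives $P_4=\Phi_0P_0$, and the proposition applies. Uniformly in $i$,
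$$y_{4i}=\lambda_*^i\xi\,(1+O(\xi^2)),\qquad y_{4i+2}=c_2\lambda_*^i\xi\,(1+O(\xi^2)).$$

Take $J=4k$ and $\xi=\lambda_*^{-k}$. Then $T\ge\xi^{-4}$, and for large $k$ we have $|P_j|\le2/\gamma$ for $j\le J$. By (7),
$$\xi^{1/2}\le(1-5\gamma^2)^{J}\le e_J\le e_{J-2}\to0.$$
All the numbers listed in Proposition 2.2 are at least $c\xi$, so it applies for large $k$. Put $\delta_k=\|\rho_n\|/\tau$. This tends to zero and is at least $c\xi^{1/2}$, whereas the noise is $O(\xi)$. Hence the data are admissible, $j_*=n$, and the error is at least $T^{30}$. ∎

## 3. TSTMR as a regularization method

In this section $A$ is any bounded operator. We consider two settings.

**(a) Safeguarded method.** Here $0<\gamma<4$, $z_0$ is any initial guess independent of the data, and $\vartheta\in(0,1]$ is fixed. Whenever the sine of the angle between $B_jr_j$ and $B_jr_{j-2}$ is below $\vartheta$, we set $b_j=0$ and minimize over $a_j$ alone. Such angle tests are known from Anderson acceleration [9].

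**(b) Consistent initial guess.** Here $\gamma>0$ is arbitrary, $z_0=[g^\delta-Af_0;f_0]$, and the method is unmodified.

For the analysis we continue the iteration beyond $j_*$, with zero coefficients once a residual vanishes. Constants depend only on $\|A\|$, $\gamma$, $\vartheta$, $\tau$ and $\nu$.

### 3.1 Control of the coefficients

Put
$$E_i=\|p_i\|^2+\|Aq_i\|^2,\qquad w_i=1+|a_i|+|b_{i+2}|.$$

**Proposition 3.1.** *In both settings,*
$$w_iE_i\le C\big(\|r_i\|^2-\|r_{i+3}\|^2\big).\tag{15}$$
*In setting (b), moreover, $p_i=0$ for all $i$.*

*Proof.* Let $d_i=\|r_i-r_{i+1}\|$ and $H_i=\langle r_i,B_ir_i\rangle$. Then $d_i^2=\|r_i\|^2-\|r_{i+1}\|^2$ and $H_i\le d_i\|B_ir_i\|$.

*Setting (a).* For odd $i$, put $\zeta=(\gamma I+AA^*)^{-1/2}Aq_i$. By (2),
$$H_i\ge\|p_i\|^2-\sqrt\gamma\,\|p_i\|\|\zeta\|+\|\zeta\|^2\ge cE_i,\qquad\|B_ir_i\|^2\le CE_i.\tag{16}$$
Hence $\sqrt{E_i}\le Cd_i$.

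For even $i$, it follows that $\sqrt{E_i}\le\sqrt{E_{i+1}}+Cd_i\le C(d_i+d_{i+1})$. In this case $H_i=\|p_i\|^2$, and so
$$E_i\le3\|p_i\|^2+2\|p_i+Aq_i\|^2\le C\big(d_i+\sqrt{E_i}\big)\|B_ir_i\|.$$
For either parity, then, $E_i\le C(d_i+d_{i+1})\|B_ir_i\|$. The safeguard gives
$$(|a_i|+|b_{i+2}|)\,\|B_ir_i\|\le(d_i+d_{i+2})/\vartheta.$$
Combining these bounds proves (15).

*Setting (b).* We have $p_0=0$. On vectors $[0;q]$, the even operator produces $[Aq;0]$, which is orthogonal to the residual. The even half-steps therefore have zero coefficients. The odd operator preserves the space of vectors $[0;q]$ and is self-adjoint on it. Thus $p_i=0$ throughout, and (16) holds for every $\gamma>0$. As before, $\sqrt{E_i}\le C(d_i+d_{i+1})$.

For odd $i$, the vector $r_{i+2}=r_{i+1}$ is orthogonal to $B_ir_i$. Taking inner products of the recurrence with $r_i$ gives $a_iH_i=d_i^2$ and
$$b_{i+2}H_i=\langle r_i-r_{i+3},\,r_{i+2}-r_{i+3}\rangle.$$
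The right-hand side is at most $(d_i+d_{i+2})d_{i+2}$ in modulus. This proves (15). ∎

We measure progress by the accumulated coefficients rather than by the number of steps. Define
$$\Lambda_j=\sum_{i<j}w_i,\qquad\Pi_j=\sum_{i<j}w_i\|p_i\|,\qquad j(L)=\max\{j:\Lambda_j\le L\}.$$
Let $Q_I$ be the spectral projector of $AA^*$ for a set $I$, and write $Q_\alpha=Q_{[0,\alpha]}$. Splitting the spectrum at a level $\alpha$ is the standard device of [7, 8].

**Proposition 3.2.** *Let $0<\alpha\le1$ and $C_0=\max\{1,1/\gamma\}$. For every interval $I\subset[0,\alpha]$,*
$$\|Q_I\rho_j\|\le\exp(C_0\alpha\Lambda_j)\big(\|Q_I\rho_0\|+C_0\alpha\Pi_j\big).\tag{17}$$
*Furthermore,*
$$\|r_j\|^2\le\frac{3E_j}\alpha+2\alpha\|Q_\alpha\rho_j\|^2,\qquad\|(I-Q_\alpha)\rho_j\|\le2\min\Big\{\frac{\sqrt{E_j}}\alpha,\frac{\|r_j\|}{\sqrt\alpha}\Big\}.\tag{18}$$
*Finally, let $L<L'$. If $E_i\ge\beta\|r_i\|^2>0$ for $j(L)\le i\le j(L')$, then*
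$$\|r_{j(L')}\|\le2\exp\big(-c\beta(L'-L)\big)\|r_{j(L)}\|.\tag{19}$$

*Proof.* By (3),
$$\|Q_I\rho_j\|\le\|Q_I\rho_0\|+C_0\alpha\sum_{i<j}w_i\big(\|Q_I\rho_i\|+\|p_i\|\big),$$
and the discrete Gronwall inequality gives (17). The bounds (18) follow from $q=A^*e$ and $e=\rho-p$ by splitting $e$ at the level $\alpha$.

For (19), inequality (15) gives $\beta w_i\le C(1-\|r_{i+3}\|^2/\|r_i\|^2)$. Sum over $j(L)\le i\le j(L')$; these weights total more than $L'-L$. Bound the last three terms by $C$ each, and the others by means of $1-x\le-\log x$. The result is
$$\beta(L'-L)\le C\Big(3+6\log\frac{\|r_{j(L)}\|}{\|r_{j(L')}\|}\Big),$$
which implies (19). ∎

### 3.2 Convergence analysis

**Theorem 3.3.** *Let $\tau>1$ and $\nu>0$, with $\nu\le1/2$ in setting (a). Suppose that*
$$f^\dagger-f_0=(A^*A)^\nu h+\tilde h,\qquad\|\tilde h\|\le m,\qquad M\ge\max\{\|h\|,m,\delta,\|r_0\|\}.$$
*In both settings $j_*$ is finite, and*
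$$\|f_{j_*}-f^\dagger\|\le C\big(m+M^{1/(2\nu+1)}\delta^{2\nu/(2\nu+1)}\big).$$
*If $m=0$, then $j_*\le C(M/\delta)^{2/(2\nu+1)}$.*

*Proof.* Put $\psi(\alpha)=\delta+m\sqrt\alpha+M\alpha^{\nu+1/2}$, so that $\|Q_\alpha\rho_0\|\le\psi(\alpha)$.

*Step 1: decay of the residual.* We claim that, for $0<\alpha\le1$ and $L\ge1$,
$$\|r_{j(1/\alpha)}\|\le C\sqrt\alpha\,\psi(\alpha),\qquad\Pi_{j(L)}\le C\big(M+\delta\log(2L)\big).\tag{20}$$
Fix $N\ge1$ with $2\exp(-cN/6)\le2^{-\nu-3}$, where $c$ is the constant in (19). Set
$$j_l=j(2^lN),\qquad U_l=2^{l/2}\|r_{j_l}\|,\qquad\Sigma_l=M+U_0+\dots+U_l.$$
By (15), $\sum_{i\ge j}w_iE_i\le C\|r_j\|^2$. Applying the Cauchy–Schwarz inequality between consecutive indices $j_l$ gives $\Pi_{j_{l+1}}\le C\Sigma_l$.

Take $\alpha=2^{-l}$. For $i\le j_{l+1}$, inequality (17) gives
$$\|Q_\alpha\rho_i\|\le\Gamma:=\exp(2C_0N)\big(\psi(\alpha)+C_0\alpha\Pi_{j_{l+1}}\big).$$
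If $\|r_{j_{l+1}}\|^2>4\alpha\Gamma^2$, then (18) gives $E_i\ge\alpha\|r_i\|^2/6$ for these $i$. Then $\|r_{j_{l+1}}\|\le2^{-\nu-3}\|r_{j_l}\|$ by (19). In either case,
$$U_{l+1}\le2^{-\nu-2}U_l+C\psi(2^{-l})+C2^{-l}\Pi_{j_{l+1}}.\tag{21}$$
Summing (21) and absorbing the first term on the right, we obtain
$$\Sigma_{l+1}\le C\big(M+(l+1)\delta\big)+C\sum_{i\le l}2^{-i}\Sigma_i.$$
By Gronwall's inequality, $\Sigma_l\le C(M+l\delta)$. This proves the second bound in (20).

The last term of (21) is now at most $C\psi(2^{-l})$: in setting (a) because $\nu\le1/2$, and in setting (b) because it vanishes. Since $\psi(\alpha/2)\ge2^{-\nu-1/2}\psi(\alpha)$, induction gives $U_l\le C\psi(2^{-l})$. The first bound in (20) follows by monotonicity of $\|r_j\|$.

*Step 2: a criterion for stopping.* Define $\alpha_0\in(0,1]$ by $\psi(\alpha_0)=2\delta$, and put $\tau'=(1+\tau)/2$. We claim that there is a constant $D>1$ with the following property. If $\alpha\le\alpha_0$ and
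$$\|Q_\alpha\rho_i\|\le\tau'\delta\qquad\text{for all }i\le j(D/\alpha),\tag{22}$$
then $j_*\le j(D/\alpha)$.

Otherwise $\|(I-Q_\alpha)\rho_i\|\ge(\tau-\tau')\delta$ for all these $i$. By (18),
$$\|r_i\|\ge c\sqrt\alpha\,\delta,\qquad E_i\ge c\alpha^2\delta^2,\qquad E_i\ge c\alpha\|r_i\|^2.$$
On the other hand, (19) and (20) give $\|r_{j(D/\alpha)}\|\le C\exp(-c(D-1))\sqrt\alpha\,\delta$. None of these constants depends on $D$, so a large $D$ gives a contradiction.

*Step 3: choice of the level.* The bound (17) allows noise near the level $\alpha$ to grow by the factor $\exp(C_0D)$. We therefore select a band of the spectrum that contains little noise.

Let $\xi\in(0,1)$. The intervals $(\xi^{n+1}\alpha_0,\xi^n\alpha_0]$, $1\le n\le\lceil1/\xi\rceil$, are disjoint, and $\|Q_{\alpha_0}\rho_0\|\le2\delta$. Hence one of them, say $I=(\xi\alpha,\alpha]$, satisfies $\|Q_I\rho_0\|\le2\sqrt\xi\,\delta$. Also $\|Q_{\xi\alpha}\rho_0\|\le(1+\sqrt\xi)\delta$.

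For $i\le j(D/\alpha)$, we have $\alpha\Pi_i\le C\sqrt\xi\,\delta$. In setting (a), this follows from (20), because $\alpha\le\xi\alpha_0$ and $M\alpha_0\le\delta$. In setting (b) it is trivial. Applying (17) separately to $[0,\xi\alpha]$ and to $I$ gives
$$\|Q_\alpha\rho_i\|\le\exp(C_0D\xi)\big(1+C\sqrt\xi\big)\delta+C\exp(C_0D)\sqrt\xi\,\delta.$$
For a sufficiently small constant $\xi$, this proves (22). Consequently,
$$c\alpha_0\le\alpha\le\alpha_0,\qquad j_*\le\Lambda_{j_*}\le D/\alpha.$$

*Step 4: the error.* Split $f_{j_*}-f^\dagger$ at the level $\alpha$ of the spectrum of $A^*A$. Since $\|A(f_{j_*}-f^\dagger)\|\le(\tau+1)\delta$, the upper part has norm at most $(\tau+1)\delta/\sqrt\alpha$. By (3) and (22), the lower part has norm at most
$$m+M\alpha^\nu+C_0\sqrt\alpha\,\big(\tau'\delta\Lambda_{j_*}+\Pi_{j_*}\big)\le m+M\alpha^\nu+C\delta/\sqrt\alpha.$$
Finally, $\delta/\sqrt{\alpha_0}=m+M\alpha_0^\nu$ and $\alpha_0\le(\delta/M)^{2/(2\nu+1)}$, with equality if $m=0$. Both assertions follow. ∎

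**Corollary 3.4.** *With the discrepancy principle tested after each half-step, and any $\tau>1$, TSTMR regularizes in both settings. It has optimal order for $0<\nu\le1/2$ in setting (a), and for all $\nu>0$ in setting (b).*

*Proof.* The vector $f^\dagger-f_0$ is orthogonal to the null space of $A$. It therefore has the representation required in Theorem 3.3 with $\nu=1/2$ and arbitrarily small $m$. The norms $\|r_0\|$ remain bounded as $\delta\to0$, so the limit superior of the error is at most $Cm$. The rates are the case $m=0$. ∎

**Remark 3.5.** The Gram matrix used in [2] is that of $B_jr_j$ and $B_j(r_j-r_{j-2})$. If its condition number is at most $k$, then the sine in setting (a) is at least $(2k)^{-1/2}$. Hence, for $\gamma<4$ and $\nu\le1/2$, Theorem 3.3 applies to every unmodified run whose Gram matrices have condition number at most $k$, with a constant that depends on $k$. The authors of [2] report that they met no severe ill-conditioning in their tests. This is consistent with the regularizing behavior they observed.

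## 4. Conclusions

For $\gamma\le10^{-3}$ and compact operators satisfying (14), the discrepancy principle does not protect TSTMR from noise. The cause is an exactly solvable three-dimensional iteration that approaches breakdown at a geometric rate. Either an angle test (for $\gamma<4$) or a consistent initial guess removes the instability. The examples involve extremely small singular values, and they make no claim about typical data or floating-point behavior.

Two questions remain open. For the unmodified method with $z_0=0$, we have proved divergence of the worst-case error on source sets, but not divergence for one fixed $g$. For the safeguarded method, we do not know whether the restriction $\nu\le1/2$ is necessary.
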